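# Optimal Encryption Schedules Against an Unobserved Eavesdropper Need Not Be of Threshold Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon encryption scheduling for remote state estimation when the eavesdropper's receptions are not observed. Earlier work states that, for a fixed belief about the eavesdropper, the optimal action is a threshold function of the remote estimator's error covariance. We show that this is false. For suitable stable plants, whose dimension equals the horizon, the optimal actions at consecutive covariances can spell any prescribed binary word. If encrypted packets never reach the estimator and encryption has a positive cost, this happens for all nondegenerate channels. If the plaintext channel is sufficiently reliable, it also happens at zero cost, with a number of switches linear in the horizon. When, in addition, encrypted packets arrive with a sufficiently small positive probability, every threshold policy can be strictly suboptimal from the initial state. Finally, for a positive encryption cost, we find the exact channel condition under which the optimal action is monotone in both the covariance and the belief for all plants.

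## I. Introduction

A sensor that reports over a wireless link informs anyone who listens. Encryption limits this leakage, but it consumes resources and can lower the reception rate of the intended receiver. Deciding when to encrypt is therefore a sequential decision problem. A passive eavesdropper does not acknowledge packets, so the decision must rest on a belief about what it has received.

Tsiamis et al. obtained secrecy by withholding packets at random [3] and by coding with acknowledgments [4]. Leong et al. [2] scheduled transmissions to minimize a weighted difference of the two receivers' error covariances. Huang et al. [1] extended this model to imperfect encryption with an operation cost. For an unobserved eavesdropper, both [1, Theorem 5] and [2, Section IV] state that, at a fixed belief, plaintext should be sent exactly when the estimator's covariance exceeds a threshold. Later variants include an operation constraint [5] and artificial noise [6].

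The closest negative result we know is [2, Example VI.2]. It concerns raw measurement packets, for which the covariance recursion is different. Avrachenkov et al. [7] proved threshold results for partially observed problems in which a restart reveals the hidden state. In the present problem the hidden state is never revealed.

We work in the model of [1] and ask how much structure an optimal schedule must have. We construct plants on which it follows an arbitrary binary word, in two regimes. The first has reliable plaintext packets, rarely delivered encrypted packets and any operation cost (Theorem 1). The second has any nondegenerate channels, undelivered encrypted packets and a positive cost (Theorem 2). Theorem 1 disproves both threshold statements above.

We then prove the threshold property, together with monotonicity in the belief, under an explicit channel condition. For a positive cost, this condition is also necessary for monotonicity in the belief (Theorem 3). We make no claim about the case of an observed eavesdropper.

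Section II describes the model, Section III states the results, and Section IV gives examples. Section V concludes. The proofs of the theorems are in the Appendix.

*Notation:* $X'$ and $\operatorname{tr}X$ are the transpose and trace of $X$. We write $x^+=\max\{x,0\}$ and $\mathbf 1\{\cdot\}$ for an indicator. Intervals of time slots are integer intervals. Vectors are ordered componentwise.

## II. System Model and Problem Formulation

### A. System Model

The plant is
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
with independent white Gaussian noises of covariances $Q\ge0$ and $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is observable. The sensor runs a steady state Kalman filter with error covariance $P^*$. In slot $k\in[1,N]$ it sends its estimate in plaintext ($a_k=0$) or encrypted ($a_k=1$).

Under action $a$, the remote estimator (Bob) misses the packet with probability $q_a$, and the eavesdropper (Eve) misses it with probability $r_a$, where
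$$q_0=1-\lambda,\quad q_1=1-\epsilon_1\lambda,\quad r_0=1-\lambda_e,\quad r_1=1-\epsilon_2\lambda_e .$$
The two channels are memoryless and independent.

**Assumption 1.** The channels are nondegenerate: $\lambda,\lambda_e\in(0,1)$, $0\le\epsilon_1\le1$ and $0\le\epsilon_2<1$. Hence $r\triangleq r_0/r_1\in(0,1)$.

Let $h(X)=AXA'+Q$. A receiver whose latest packet is $i$ slots old has *age* $i$ and error covariance $h^i(P^*)$, which is nondecreasing in $i$. Bob's and Eve's covariances are $P_k$ and $P_{e,k}$, with $P_0=P_{e,0}=P^*$. The plant affects the schedule only through the increments
$$d_\ell=\operatorname{tr}h^\ell(P^*)-\operatorname{tr}h^{\ell-1}(P^*)\ge0 .$$

**Lemma 1.** Every nonnegative vector $(d_1,\dots,d_N)$ is a limit of positive increment vectors of stable $N$-dimensional plants with $Q>0$, $R>0$ and $C=I$.

*Proof.* We may assume that all $d_\ell>0$. Let $f_1,\dots,f_N$ be the standard basis. Set $Af_\ell=\sqrt{d_{\ell+1}/d_\ell}\,f_{\ell+1}$ for $\ell<N$, $Af_N=0$, $Q=d_1f_1f_1'+\varepsilon I$ and $R=\varepsilon I$. Then $A$ is nilpotent and $0\le P^*\le\varepsilon I$. The $\ell$th increment is $\operatorname{tr}\big(A^{\ell-1}(h(P^*)-P^*)A'^{\ell-1}\big)$, which tends to $d_\ell$ as $\varepsilon\to0$. ∎

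### B. Problem of Interest

Given $\beta\in(0,1)$ and $\mathcal C\ge0$, the scheduler minimizes
$$\sum_{k=1}^N\mathbb E\big[\beta\operatorname{tr}P_k-(1-\beta)\operatorname{tr}P_{e,k}+a_k\mathcal C\big].\tag{1}$$
It observes the past actions and Bob's receptions, but not Eve's.

Call an interval $I\subseteq[1,N]$ a *window*. Let $\nu(I)$ count its plaintext slots, and let $\chi(I)$ indicate that Bob receives nothing in it. A receiver's age at time $k$ is at least $\ell$ exactly when it misses all of $[k-\ell+1,k]$. Given the actions, Eve misses all of $I$ with probability $r_1^{|I|}r^{\nu(I)}$. Up to a constant, (1) therefore equals
$$\mathbb E\Big[\sum_I b_{|I|}\chi(I)-\sum_I e_{|I|}r^{\nu(I)}+\mathcal C\sum_k a_k\Big],\tag{2}$$
where
$$b_\ell=\beta d_\ell,\qquad e_\ell=(1-\beta)r_1^\ell d_\ell.\tag{3}$$

We call the second sum in (2) the *reward*. Moving a plaintext packet from slot $t$ to a previously encrypted slot $t+1$ changes the reward by
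$$(1-r)\sum_\ell e_\ell\Big(r^{\nu'([t-\ell+1,t])}-r^{\nu'([t+1,t+\ell])}\Big).\tag{4}$$
Here $\nu'$ counts the other plaintext slots, and a power is omitted if its window does not fit in the horizon.

## III. Structure of the Finite Horizon Belief MDP

We represent a belief by its tail probabilities $\pi=(\pi^1,\dots,\pi^N)$, where $\pi^\ell$ is the probability that Eve's age is at least $\ell$. The componentwise order is then the usual stochastic order. Action $a$ maps $\pi$ to $r_aS\pi$, where $S\pi=(1,\pi^1,\dots,\pi^{N-1})$.

The state $(i,\pi)$ at time $k$ consists of Bob's age and the belief after slot $k-1$. With $V_{N+1}=0$ and constants dropped, the Bellman equation is
$$\begin{aligned}
W_k(i,\pi)&=\beta\sum_{\ell\le i}d_\ell-(1-\beta)\sum_\ell d_\ell\pi^\ell+V_{k+1}(i,\pi),\\
G_k^a(i,\pi)&=a\mathcal C+(1-q_a)W_k(0,r_aS\pi)+q_aW_k(i+1,r_aS\pi),\\
V_k&=\min\{G_k^0,G_k^1\}.
\end{aligned}\tag{5}$$

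Put $\phi_k=G_k^1-G_k^0$. Encryption is uniquely optimal when $\phi_k<0$, and plaintext is uniquely optimal when $\phi_k>0$. These functions are continuous in all parameters, including at $\lambda=1$. By Lemma 1, it suffices to construct examples with arbitrary nonnegative $d_\ell$.

A *threshold policy* is one whose action is nonincreasing in $i$ for each $k$ and $\pi$. A state is *feasible* at time $k$ if some policy reaches it with positive probability. A problem *exhibits* the word $\omega\in\{0,1\}^m$ if there are $k$, $\pi$ and $i_0$ such that, for $j=1,\dots,m$, the state $(i_0+j,\pi)$ is feasible at time $k$ and its unique optimal action is $\omega_j$.

### A. Arbitrary Switching Patterns

**Theorem 1.** Fix $\lambda_e$, $\epsilon_2$, $\mathcal C\ge0$ and a word $\omega$ of length $m\ge2$. There is $\lambda_0<1$ such that the following hold for each $\lambda\in(\lambda_0,1)$, with a horizon $N<95(m+1)/r$.

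(1) For $\epsilon_1=0$, some stable plant and some $\beta$ give a problem that exhibits $\omega$.

(2) There are a stable plant and $\beta$ such that, for all sufficiently small $\epsilon_1>0$, the problem exhibits $\omega$ at states that every optimal policy visits with positive probability. In particular, if $\omega$ is not nonincreasing, every threshold policy is strictly suboptimal for (1).

*Proof.* See Appendix A. ∎

**Remark 1.** An alternating word gives more than $rN/95-2$ switches at one time and one belief. There are at most $N$ feasible ages, so linear growth is the largest possible order. Part (1) with $\epsilon_2=\mathcal C=0$ lies in the model of [2].

With a positive operation cost, Bob's channel need not be reliable.

**Theorem 2.** Let $\epsilon_1=0$ and $\mathcal C>0$. For all $\lambda,\lambda_e,\epsilon_2$ satisfying Assumption 1, every binary word is exhibited for some stable plant, $\beta$ and $N$.

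*Proof.* See Appendix B. ∎

**Remark 2.** The induction invoked for [1, Theorem 5] bounds a signed combination of four minima from below by a minimum over one common action. This step is not valid in general, because the four minimizers may differ.

### B. The Exact Condition for Monotonicity in the Belief

Consider the condition
$$\epsilon_1(1-\epsilon_2\lambda_e)\ge1-\lambda_e,\quad\text{equivalently}\quad\epsilon_1\ge r.\tag{6}$$
It says that encryption does not lower the probability that a packet reaches Bob and misses Eve.

**Theorem 3.** (1) If (6) holds, then for every plant, $\beta$, $N$ and $\mathcal C\ge0$, the function $\phi_k(i,\pi)$ is nondecreasing in $i$ and nonincreasing in $\pi$. Hence there is an optimal threshold policy whose action is also nondecreasing in the belief.

(2) If (6) fails and $\mathcal C>0$, then for some stable plant, $\beta$ and $N$ there are states $(i,\pi)$ and $(i,\tilde\pi)$, feasible at the same time, with $\pi\le\tilde\pi$, such that encryption is uniquely optimal at the first and plaintext is uniquely optimal at the second.

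*Proof.* See Appendix C. ∎

## IV. Examples

Take $\lambda_e=1/2$, $\epsilon_1=\epsilon_2=\mathcal C=0$ and $\omega=(0,1)$. Appendix A gives $N=455$ and $k=96$. Bob's last reception is in slot $s=6$ or $s=5$. In the limit $\lambda\to1$, the optimal plaintext slots are as follows.

| Situation | Remaining plaintext slots |
|---|---|
| No packet is lost | $(96,240,384)$ or $(97,241,385)$, which are tied |
| The packet in slot 96 or 97 is lost | $(s+93,237,381)$ |

A loss may have informed Eve, and it changes the whole remaining schedule. In particular, the retry waits until slot $s+93$.

Two nearby plaintext packets share more windows, so they reduce the reward less than two distant ones. An older estimate has an earlier retry, which increases the benefit of postponing the first attempt. With $\delta=(1-\beta)/\beta$, equation (9) below gives
$$\phi_{96}(90,\pi)-\phi_{96}(89,\pi)=-(1-\lambda)\big(\delta/4+o(1)\big).$$
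For $\lambda$ close to one, the sensor transmits at $h^{89}(P^*)$ and withholds the packet at the larger covariance $h^{90}(P^*)$.

In contrast, the numerical example of [1] has $\epsilon_1=0.9$ and $r=0.3/0.874<0.35$. Its channels satisfy (6), so Theorem 3(1) applies to them.

## V. Conclusion

When Eve is unobserved, the total order on Bob's covariances does not by itself restrict the pattern of optimal actions. Condition (6) restores the threshold structure. For a positive operation cost, it is exactly the condition that guarantees monotonicity in the belief.

We have not determined for every $0<\epsilon_1<r$ whether a threshold in Bob's covariance alone is guaranteed. Our plants have dimension $N$, and we prove that the loss of threshold policies is positive, not that it is large. Plants of fixed dimension and the size of this loss remain to be studied.

## Appendix

### A. Proof of Theorem 1

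Set
$$K=\lceil4(m+1)/r\rceil,\quad N=19K-1,\quad k=4K,\quad T=16K-m-1,\quad L=T-k,$$
and fix $\sigma\in(r^2,r)$. Then $N<95(m+1)/r$. For $j=1,\dots,m$ put
$$s_j=2m+3-j,\qquad D_j=s_j+k-m-1\in[k+2,k+m+1].$$

The $j$th state has Bob's last reception in slot $s=s_j$, so the ages $k-1-s_j$ are consecutive and increasing. The set of plaintext slots before $k$ is $H=\{s_1,\dots,s_m\}$ for part (1) and $H=\emptyset$ for part (2). In each part, the $m$ states are feasible and share one belief. Put $\rho=r^{|H|}$.

**Step 1: a deterministic problem.** Let $\lambda=1$ and $\epsilon_1=0$, and ignore relation (3) for now. A *plan* is the list $t_1<t_2<\cdots$ of successful plaintext slots after $s$, with $t_1\ge k$ in part (1). We also consider the case where one plaintext packet, in slot $k$ or $k+1$, is lost before the plan starts. Let $\iota\in\{0,1\}$ be the number of such lost packets.

The *gaps* of a plan are the successive differences of $s,t_1,t_2,\dots,N+1$. The weight $b_\ell$ contributes $b_\ell\sum(g-\ell)^+$, summed over the gaps $g$. For plans with three slots, this is a constant plus $b_\ell\sum(\ell-g)^+$.

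Use the following weights, with all others zero and a parameter $0\le\theta\le M_4$.

| Level | Bob's weights | Eve's weights |
|---|---|---|
| 1 | $b_{6K}=M_1$ | |
| 2 | | $e_N=M_2$ |
| 3 | $b_{3K-1}=M_3$ | |
| 4 | $b_{3K}=\theta,\quad b_{3K+m+1}=M_4\rho r\sigma$ | $e_{T-1}=M_4/(1-r)$ |
| 5 | $b_1=\dots=b_m=1,\quad b_{k-m-1}=\sigma$ | $e_L=1/(1-r)$ |

The operation cost is counted in level 5. Choose $M_4,M_3,M_2,M_1$ in this order, each large enough to dominate all later rows. This is possible because there are finitely many plans. We claim the following.

- **(a)** If $\iota=0$, every optimal plan has $t_1\in\{k,k+1\}$. It has $t_1=k+1$ if $\theta=0$, and $t_1=k$ if $\theta=M_4$. Every plan that is optimal subject to $t_1>k$ has $t_1=k+1$.
- **(b)** If $\iota=1$, every optimal plan has the form $(D_j,t_2,T)$ with gaps at most $6K$.
- **(c)** If instead $s=0$, $H=\emptyset$ and $\iota=0$, every optimal plan has $t_1\ge K$.

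*Levels 1–3.* Level 1 forces all gaps to be at most $6K$. Since $18K<N+1-s\le19K$, this takes at least three slots, and level 2 forces exactly three. This proves (c). For $s=s_j$, level 3 forces all gaps to be at least $3K-1$. Hence $t_1\ge3K+m+2$ and $t_3\le16K+1$.

*Level 4.* A window of length $T-1$ starts no later than slot $3K+m+2$. It therefore contains $t_1$, $t_2$ and the lost packet, if there is one. Exactly $(t_3-T+1)^+$ of these windows miss $t_3$. They start no later than slot $m+3$, so they contain $H$. Up to a constant, the level 4 cost is thus at least
$$M_4\rho\big[r\sigma(t_3-T)^+-r^{2+\iota}(t_3-T+1)^+\big]+\theta(t_3-16K)^+.\tag{7}$$
Equality holds if the first three gaps are at least $3K+m+1$. This is true for $(k,10K,16K)$, $(k+1,10K,16K)$ and $(k+1,10K+1,16K+1)$, and for all plans of the form in (b).

Since $r^3<r\sigma<r^2$, expression (7) forces $t_3=T$ if $\iota=1$, and $t_3\in\{16K,16K+1\}$ if $\iota=0$. In the latter case it selects $16K+1$ at $\theta=0$ and $16K$ at $\theta=M_4$.

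*Level 5.* Fix such a $t_3$. The operation cost is constant. Bob's cost is at least a constant plus $\sigma(D_j-t_1)^+$, with equality for the plans just listed.

Every window of length $L$ starts before $t_2$, because $t_2\ge T-6K>N-L+1$. Suppose first that we count $t_2$ in all of these windows. By (4), increasing $t_1$ by one then changes the level 5 lower bound by
$$-\sigma\mathbf 1\{t_1<D_j\}+\begin{cases}r,&t_1<t_3-L,\\ r^2,&t_1\ge t_3-L.\end{cases}$$

If $t_3\ge16K$, then $t_3-L\ge D_j$ and this change is always positive. The smallest allowed $t_1$ is best. It is $t_3-12K$, or $k+1$ under the constraint $t_1>k$.

If $t_3=T$ and $\iota=1$, then $t_1>k=t_3-L$. The change is negative before $D_j$ and positive from $D_j$ on, so $t_1=D_j$ is best.

It remains to correct for windows that end before $t_2$. There are $(t_2-L)^+\le3m+3$ of them. Each contains $t_1$, so together they add at most $r(3m+3)$ to the reward. They exist only if $t_1\ge6K-m$, which costs at least $r^2(2K-2m-1)>r(3m+3)$ more than the minimum. They therefore cannot change the minimizers. This proves (a) and (b).

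**Step 2: restoring (3).** Put $\delta=(1-\beta)/\beta$. Set $d_\ell=b_\ell/\beta$ for $\ell\le6K$, and $d_\ell=e_\ell/((1-\beta)r_1^\ell)$ for $\ell>6K$.

This adds weights for Bob at lengths above $6K$, which only penalize plans already excluded by level 1. It also adds the weights $e_\ell=\delta r_1^\ell b_\ell$ for $\ell\le6K$. Claims (a)–(c) are strict comparisons, uniform over the compact range of $\theta$. Fix $\delta>0$ small enough to preserve them.

We can now identify $t_2\in[T-6K,D_j+6K]$ in (b). Bob's cost is constant on this range. Apply (4) to a move from $t_2$ to $t_2+1$ within the range.

- For $\ell\le k-m-1$, neither window contains another plaintext slot, so the terms cancel.
- For $\ell\ge L$, neither window fits in the horizon.
- For $\ell=6K$, the right window contains only $T$. The left window contains $D_j$, and at $t_2=T-6K$ it also contains the lost packet.

The reward is therefore uniquely maximized at $t_2=T-6K$.

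Let $F_j(t)$ be the optimal cost given a lost packet in slot $t\in\{k,k+1\}$. In both cases the optimal plan is $(D_j,T-6K,T)$. So $F_j(k)-F_j(k+1)$ is given by (4) at $t=k$. Only the windows $[k+1,k+\ell]$ with $\ell\le m$ give terms that depend on $j$, and
$$\Gamma_j\triangleq F_j(k)-F_j(k+1)=\text{const}-(1-r)^2\sum_{\ell<D_j-k}e_\ell .$$
Since $D_j-k=m+2-j$, we obtain
$$\gamma_j\triangleq\Gamma_{j+1}-\Gamma_j=(1-r)^2e_{m+1-j}>0,\qquad 1\le j<m.\tag{8}$$
These numbers do not depend on $\theta$.

**Step 3: writing the word.** Let $q=1-\lambda>0$ be small, still with $\epsilon_1=0$. Put
$$\gamma=\min_j\gamma_j,\qquad c_j=\gamma_j+\gamma(\omega_j-\omega_{j+1})\ge0 .$$
At the previously unused lengths $k-s_{j+1}$, $1\le j<m$, set $b_{k-s_{j+1}}=qc_j/\lambda$, and define $d_\ell$ and $e_\ell$ there by (3). As $q\to0$, all conditional optimal costs converge to those of Step 2, uniformly in $\theta$.

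Let $\phi^{(j)}$ be the value of $\phi_k$ at the $j$th state. By (a), for small $q$, encryption in slot $k$ is optimally followed by plaintext in slot $k+1$. Thus $\phi^{(j)}$ compares a first attempt at $k+1$ with a first attempt at $k$.

If the attempt at $t$ succeeds, the cost of Bob's gap is $\sum_\ell b_\ell(t-s_j-\ell)^+$. The reward, the operation cost and Bob's later costs do not depend on $j$. Conditioning on the outcome of the attempt gives
$$\phi^{(j)}=Z+\lambda\sum_{\ell\le k-s_j}b_\ell-q\big(\Gamma_j+o(1)\big),$$
where $Z$ depends on $q$ and $\theta$ but not on $j$. By (8),
$$\phi^{(j+1)}-\phi^{(j)}=q\big(c_j-\gamma_j+o(1)\big)=q\big(\gamma(\omega_j-\omega_{j+1})+o(1)\big).\tag{9}$$

By (a), $\phi^{(1)}$ is negative at $\theta=0$ and positive at $\theta=M_4$, with margins that do not vanish as $q\to0$. Choose $\theta$ so that $\phi^{(1)}=q\gamma(\tfrac12-\omega_1)$. Then (9) gives
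$$\phi^{(j)}=q\gamma(\tfrac12-\omega_j)+o(q),\qquad j=1,\dots,m.$$
For all small $q$, the unique optimal actions spell $\omega$. Lemma 1 now proves part (1).

**Step 4: reaching the states.** Let $H=\emptyset$, and suppose that all earlier packets were encrypted. By (c), encryption is uniquely optimal in each slot $t\le2m+2$ if Bob has received nothing. By (a), it is uniquely optimal for $s_j<t<k$ if his last reception was in slot $s_j$.

These finitely many strict inequalities persist for small $q$. Together with those of Step 3, they survive the approximation in Lemma 1 and then hold for all small $\epsilon_1>0$.

An optimal policy chooses minimizers of (5) almost surely. Under any such policy there is therefore a positive probability that all packets before $k$ are encrypted and only the one in slot $s_j$ arrives. The policy must then choose $\omega_j$. This proves part (2). ∎

### B. Proof of Theorem 2

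We use an *auxiliary problem* with decision slots $1,\dots,n$. The actions in slots $t\le0$ form a fixed *past* with finitely many encryptions. The data are finitely many nonzero weights $e_\ell\ge0$, a nondecreasing function $u\ge0$ on the positive integers, and an index $j\in[1,m]$. The cost is
$$\mathbb E\Big[\sum_{t=1}^nu(j+t)\chi([1,t])-\sum_{I:\,1\le\max I\le n}e_{|I|}r^{\nu(I)}+\mathcal C\sum_{t=1}^na_t\Big],\tag{10}$$
where windows may extend into the past.

**Lemma 2.** Fix $n,m,e,u$ and finitely many pasts. There are a stable plant and $\beta,N,k,p$ with the following property. For each past and each $j$, the state $(p+j,\pi)$ is feasible at time $k$, where $\pi$ is generated by the last $k-1$ actions of that past. If (10) has a unique optimal first action, it is also the unique optimal action at this state.

*Proof.* Take $p$ large, $k=p+m+2$ and $N=k-1+n$, and identify auxiliary slot 1 with time $k$. Auxiliary slot $-(p+j)$ is plaintext, so the state is feasible.

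Put $u(0)=0$ and $\bar b_{p+x}=u(x)-u(x-1)$ for $1\le x\le m+n$, with all other $\bar b_\ell$ zero. Set
$$d_\ell=\frac{\bar b_\ell}{\beta}+\frac{e_\ell}{(1-\beta)r_1^\ell}.$$
The cost from time $k$ on equals (10) plus two cross terms. Under every policy, their magnitudes are at most
$$\frac{\beta n}{1-\beta}\sum_\ell e_\ell r_1^{-\ell}\qquad\text{and}\qquad\frac{(1-\beta)n}{\beta}\,u(m+n)\,r^{p-n-p_0},$$
where $p_0$ bounds the number of past encryptions. Choose $\beta$ small and then $p$ large, and apply Lemma 1. ∎

**Construction.** We may assume $m\ge2$. Scaling all weights and $\mathcal C$ together does not change the optimal actions, so we may also assume $r^2<\mathcal C<r$. Put $q=1-\lambda$ and choose:

- $u_0$ with $0<u_0<\min\{r-\mathcal C,(1-r)/\lambda\}$, and $\mu>0$ with $\lambda u_0=(1-r)(1-\lambda\mu)$;
- an integer $g\ge0$ with $u_1\triangleq(r-\mathcal C-u_0)q^{-g-1/2}>3/\lambda$;
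- an integer $n_1>r^2/((1-r)(r-\mathcal C))$, and $n_2=n_1+m+g+2$;
- a small $\eta>0$ with $\eta m^2<\mathcal C-r^2$.

Let
$$u(x)=u_0+u_1\mathbf 1\{x\ge m+g+3\}+\tilde u(x),$$
where the nondecreasing function $\tilde u=O(\eta)$ is specified in Step 4. We let $n\to\infty$ after all these choices, and put $L=n-n_2+1$.

Read backward from slot 0, the past has $m$ encrypted slots, $n$ plaintext slots, $n$ encrypted slots, and then only plaintext. The nonzero weights are
$$e_1=\dots=e_m=\eta,\qquad e_L=\mu,\qquad e_{2n+m}=r^{-n}.$$
Call the corresponding windows short, middle and long. The long window ending in slot $t$ has reward $r^{\nu([1,t])}$. The middle windows start no later than $n_2$, and their total reward is at most $B=\mu(n_2+m+1/(1-r))$.

Let $t$ be the first plaintext slot of a deterministic policy. Let $\tau$ be the second one if the first packet is lost. Either is set to $n+1$ if it does not exist.

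**Step 1: the continuations.** After slot $\tau$, compare a path with $z\ge1$ further encryptions to the all-plaintext path. It pays $\mathcal Cz$. It gains at most $r^2z$ from long windows and $\eta m^2z$ from short windows. Its middle reward is at most
$$\min\{B,\ \mu n\,r^{L-m-\tau-z}\}.$$
For bounded $\tau$ and large $n$, this is less than $(\mathcal C-r^2-\eta m^2)z$ for every $z\ge1$. Sending only plaintext also minimizes Bob's expected cost. It is therefore optimal after $\tau$, and its middle reward is $o(1)$.

Suppose instead that the first packet arrives and the next plaintext slot is $t'$. From $t'$ on, the long rewards minus the operation costs total at most $r^2/(1-r)$. Encrypting to the end gives $(r-\mathcal C)(n-t'+1)$ and lowers no other reward. An optimal continuation thus uses plaintext only in the last $n_1$ slots.

**Step 2: $t$ and $\tau$ are bounded.** Compare any policy with the one that has $(t,\tau)=(1,2)$, encrypts to the end after a first success, and otherwise sends only plaintext. The long and short estimates of Step 1 and the bound $B$ hold for all $t$ and $\tau$. They show that the gain in reward minus operation cost is at most $2t+O(1)$ after a first success, and at most $2\tau+O(1)$ otherwise.

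Bob's expected cost is at least $\lambda U(t)+qU(\tau)$, where
$$U(t)=\sum_{x=1}^{t-1}u(j+x)$$
has eventual slope above 3. Hence the optimal $t$ and $\tau$ are bounded independently of $n$, under either choice of the first action.

**Step 3: the cost of $(t,\tau)$.** After a first loss, the long reward minus the operation cost is
$$(1-r)t+(r-\mathcal C)\tau+\text{const}+o(1).$$
The short reward is $\bar e\tau-\Lambda(\tau-t)+\text{const}$. Here $\bar e=\eta\sum_{\ell\le m}(1-r^\ell)$, and $\Lambda(\tau-t)$ is the short reward lost by making slot $t$ plaintext. By (4),
$$\Lambda(v+1)-\Lambda(v)=(1-r)\eta\sum_{\ell=1}^{m-v}(1-r^\ell),\tag{11}$$
which is strictly decreasing for $1\le v\le m$. Bob's expected cost is $\bar U(\tau)+o(1)$, where $\bar U(\tau)=\sum_{i\ge0}\lambda q^iU(\tau+i)$.

After a first success, (4) shows that increasing $t$ by one changes the optimal reward minus operation cost by $(1-r)(1-\mu)+o(1)$ when $t<m+g+2$. Indeed, the middle window starting at $t+1$ then ends before the last $n_1$ slots. For larger bounded $t$, the change is at most $1-r+o(1)$.

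By the definition of $\mu$, the total cost is
$$\text{const}+X(t)+q\big[\bar U(\tau)-(r-\mathcal C+\bar e)\tau+\Lambda(\tau-t)\big]+o(1),\tag{12}$$
where $X(t+1)-X(t)=\lambda(u(j+t)-u_0)$ for $t<m+g+2$. For larger $t$, the increments of $X$ are positive, since $\lambda u_1>3$.

Put $D=m+3-j\ge3$. At $\eta=0$, the function $X$ is nondecreasing and is constant on $[1,D]$. The increment of the bracket in $\tau$ is then
$$u_1q^{(D+g-\tau)^+}-(r-\mathcal C-u_0).$$
This is negative for $\tau<D$, positive for $\tau\ge D$, and bounded away from zero. The terms involving $\eta$ are $O(\eta\tau)$. So for small $\eta$ the optimum has $\tau=D$, both when $t=1$ and when $t\ge2$.

**Step 4: writing the word.** With $\tau=D$ and $t=D-v$, increasing $v$ by one changes (12), up to $o(1)$, by
$$q\big(\Lambda(v+1)-\Lambda(v)\big)-\lambda\tilde u(m+2-v).$$
Set $\zeta_1=0$ and $\zeta_v=(2\omega_{m+2-v}-1)v$ for $2\le v\le m+1$. Define
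$$\lambda\tilde u(m+2-v)=q\big(\Lambda(v+1)-\Lambda(v)\big)-\eta'(\zeta_{v+1}-\zeta_v),\qquad1\le v\le m,$$
and extend $\tilde u$ by its endpoint values outside $[2,m+1]$. By (11), $\tilde u$ is nondecreasing when $\eta'/\eta>0$ is small enough.

The cost is now $\text{const}+\eta'\zeta_v+o(1)$ for $1\le v\le m+2-j$. Plaintext in slot 1 corresponds to the largest value $v=m+2-j$. If $\omega_j=0$, then $\zeta_v=-v$ there, which is the unique minimum. If $\omega_j=1$, then $\zeta_v=v>\zeta_1$. For large $n$, the unique optimal first action is therefore $\omega_j$. Lemma 2 completes the proof. ∎

### C. Proof of Theorem 3

**(1)** The argument uses the idea that minimization preserves monotone differences; see Topkis [8]. Extend (5) to all $\pi\in\mathbb R_+^N$. For $\xi\ge0$ write
$$\Delta F(i,\pi)=F(i+1,\pi)-F(i,\pi),\qquad\partial_\xi F(i,\pi)=F(i,\pi+\xi)-F(i,\pi).$$
We show by backward induction that $F=V_k$ has two properties:

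- $\Delta F$ is nonnegative and nondecreasing in $\pi$;
- $\partial_\xi F$ is nonpositive and nonincreasing in $\pi$, for every $\xi\ge0$.

They hold for $V_{N+1}$. If they hold for $V_{k+1}$, they also hold for $W=W_k$ and for both $G^a=G_k^a$.

Since $\Delta G^a(i,\pi)=q_a\Delta W(i+1,r_aS\pi)$, we have $\Delta G^1\ge\Delta G^0$. Thus $\phi_k$ is nondecreasing in $i$.

Next put $\hat\xi=(0,\xi^1,\dots,\xi^{N-1})$ and
$$Y_a(i)=r_a^{-1}\,\partial_{r_a\hat\xi}W(i,r_aS\pi).$$
The function $W$ is a minimum of affine functions of $\pi$, so it is concave. Concavity and the second property give $Y_1(i)\le Y_0(i)\le0$. Moreover,
$$\partial_\xi G^a(i,\pi)=(1-q_a)r_aY_a(0)+q_ar_aY_a(i+1).$$
Both coefficients are nondecreasing in $a$, the first by (6). Hence $\partial_\xi G^1\le\partial_\xi G^0$, and $\phi_k$ is nonincreasing in $\pi$.

Checking the three possible sign patterns of $\phi_k$ at the two endpoints gives
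$$\begin{aligned}
\Delta V_k&=\operatorname{median}\{\Delta G^0,\ \Delta G^0-\phi_k,\ \Delta G^1\},\\
\partial_\xi V_k&=\operatorname{median}\{\partial_\xi G^1,\ \partial_\xi G^1+\phi_k,\ \partial_\xi G^0\}.
\end{aligned}$$
In the first line, all entries are nondecreasing in $\pi$ and two are nonnegative. In the second, all entries are nonincreasing in $\pi$ and two are nonpositive. This closes the induction. Encrypting exactly when $\phi_k<0$ gives the required policy.

**(2)** First let $\epsilon_1=0$. Use Appendix B with $\omega=(0,0)$ and $j=1$. After a lost plaintext packet in slot 1, the next plaintext slot is $D=4$, so encryption is uniquely optimal in slot 2. After encryption in slot 1, plaintext is uniquely optimal in slot 2, because $\zeta_2<\zeta_1$. Bob's age is the same in both cases, and the second belief is larger. Absorb slot 1 into the past and apply Lemma 2.

Now let $0<\epsilon_1<r$. Use (10) with the single weight $e_{n-1}=1$. One past is all plaintext. The other has a single encryption, in slot $-z$, and so gives a larger belief. The quantity
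$$\kappa=\sum_{t\le1}r^{\nu([t,0])}$$
equals $\kappa_0=1/(1-r)$ for the first past and $\kappa_0+r^z$ for the second.

Choose a small $\alpha\in(0,1-r)$, put $c=1+r\kappa_0-\alpha$, and scale so that $\mathcal C=c/n$. If the first action is $a$ and all later packets are encrypted, the reward tends to $\rho_a$ as $n\to\infty$, where
$$\rho_0=1+r\kappa,\qquad\rho_1=1+\kappa.$$
Put $\alpha_a=\rho_a-c$. At $\kappa_0$ we have $\alpha_0=\alpha$ and $\alpha_1=1+\alpha$. Take $z$ so large that $r\rho_1<c$ and $\alpha_1\le1+2\alpha$ for both pasts.

Suppose that a path has $x$ plaintext slots in $[2,n-\lfloor\sqrt n\rfloor]$. The windows that do not cover this interval have total reward $o(1)$. The reward minus the operation cost is therefore at most
$$\rho_ar^x-c(1-x/n)+o(1).$$
This is $\alpha_a+o(1)$ for $x=0$. By convexity in $x$, it is at most $o(1)$, uniformly over $1\le x\le n$.

Until his first reception, let Bob pay $u'\in[0,\bar u]$ in slot 1 and $\bar u$ in each later slot, where
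$$\bar u=\frac{\epsilon_1\lambda(1+2\alpha)}{1-\epsilon_1}.$$
After a reception in slot 1, the optimal cost tends to $-\alpha_a$.

After a loss in slot 1, let $\tau\ge2$ be the next plaintext slot if Bob keeps missing packets ($\tau=n+1$ if there is none). Put $y=q_1^{\tau-2}$. Apart from $u'$, the cost is at least
$$(1-y)\Big(\frac{\bar uq_1}{1-q_1}-\alpha_a\Big)+y\,\frac{\bar uq_0}{1-q_0}-o(1).$$
This holds uniformly in $\tau$, since $y=o(1)$ when $\tau>n-\lfloor\sqrt n\rfloor$. Our choice of $\bar u$ gives
$$\frac{\bar uq_1}{1-q_1}-\frac{\bar uq_0}{1-q_0}=1+2\alpha\ge\alpha_a .$$
So the limiting optimum is $\bar uq_0/\lambda$, attained by sending only plaintext.

The difference $\phi$ between the costs of the two first actions therefore satisfies
$$\lim_{n\to\infty}\frac{\phi}{\lambda}=\alpha_0-\epsilon_1\alpha_1+(1-\epsilon_1)\Big(u'+\frac{\bar uq_0}{\lambda}\Big).\tag{13}$$
At $\kappa_0$, the right side equals $-\epsilon_1\lambda+O(\alpha)<0$ for $u'=0$, and $\alpha(1+\epsilon_1)>0$ for $u'=\bar u$. Its slope in $\kappa$ is $r-\epsilon_1>0$.

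For large $z$, choose $u'$ so that (13) equals $-(r-\epsilon_1)r^z/2$ for the first past. It then equals $(r-\epsilon_1)r^z/2$ for the second. Take $n$ large and apply Lemma 2. ∎
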